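# A Short Proof of the Overlap Bounds on the Convergence Rate of the EM Algorithm for Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**The mixture of experts (ME) is usually fitted by an expectation-maximization (EM) algorithm whose gating network is updated by iteratively reweighted least squares (IRLS) or by a Newton-Raphson step. For each scheme, Yang and Ma (2011) bounded the large-sample convergence rate by a gating term plus $o(e^{0.5-\varepsilon})$, where $e$ is the average overlap of the true experts. In this letter, we derive both bounds from one observation: the missing information comes entirely from the event that two posterior draws of the expert label disagree, and with $K$ experts this event has probability at most $Ke$. The proof needs only one of the three original conditions and improves the remainder to $O(e\ln^2(1/e))$. It also gives the accompanying matrix expansions, always in standardized coordinates, and in the original coordinates under a mild restriction on the noise scale. An example shows that this restriction, which the original statements omit, cannot be weakened, and that our remainder has the optimal order.**

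## 1 Introduction

In the mixture of experts of Jacobs, Jordan, Nowlan, and Hinton (1991), several simple models share a regression task, and a gating network weights them according to the input. Jordan and Jacobs (1994) fitted this architecture by the EM algorithm (Dempster, Laird, & Rubin, 1977), using IRLS for the gate. Jordan and Xu (1995) wrote their iteration as a preconditioned gradient step, and Chen, Xu, and Chi (1999) replaced IRLS with a Newton-Raphson update.

EM has long been known to be fast when the components of a mixture are well separated (Redner & Walker, 1984). Ma, Xu, and Jordan (2000) quantified this for gaussian mixtures by the rate $o(e^{0.5-\varepsilon})$, and Yang and Ma (2011) extended their analysis to ME. The latter proof, the only one we know of, writes out nine types of Hessian blocks and estimates them separately. It relies on three classes of polynomial functions, four lemmas, and the integral estimates of Ma et al. (2000).

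A second line of work explains the speed of EM by the missing information principle (Orchard & Woodbury, 1972; Dempster et al., 1977; Louis, 1982), which also governs EM with a single Newton step as its M-step (Lange, 1995). Salakhutdinov, Roweis, and Ghahramani (2003) and Kunstner, Kumar, and Schmidt (2021) discuss well-separated mixtures from this viewpoint. Closest to our approach, Fruytier, Mokhtari, and Sanghavi (2024) relate the missing information of a symmetric two-expert model to its signal-to-noise ratio. Other recent guarantees assume separated centers, either for gaussian mixtures with a common covariance (Bing, Kong, & Li, 2025) or for gradient EM with gaussian gates (Candocia, Varma, & Davenport, 2026).

In this letter, we combine the classical principle with a direct bound on the missing information in terms of the overlap. Two short lemmas suffice, and no block of the Hessian of the mixture likelihood is computed. All the rate bounds of Yang and Ma follow, with weaker hypotheses and a smaller remainder. Their matrix expansions need one correction. The off-diagonal blocks change with the unit in which the output is measured, whereas the overlap does not, so the expansions as printed fail when the noise scale is extreme. We prove them under the weakest possible restriction on that scale in terms of $e$.

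Section 2 describes the algorithm and its rate. Section 3 proves the two lemmas, from which section 4 deduces the theorems. Section 5 gives the example that establishes sharpness, and section 6 concludes.

## 2 The EM Algorithm and Its Local Convergence Rate

Let $x\in\mathbb R^n$ be the input, $\tilde x=[x^T,1]^T$, and $y\in\mathbb R^m$ the output. With $K\ge2$ experts, the model is

$$
p(y|x,\Theta)=\sum_{j=1}^K g_j(x)\,p_j(y|x),\qquad
g_j(x)=\frac{\exp(\tilde x^T\theta_{0j})}{\sum_{i=1}^K\exp(\tilde x^T\theta_{0i})},\qquad \theta_{0K}=0, \tag{2.1}
$$

where $p_j$ is the gaussian density with mean $f_j(x)=W_j\tilde x$ and positive definite covariance $\Sigma_j$. The posterior probability of expert $j$ is $h_j=g_jp_j/p$.

The parameter $\Theta$ has three groups of coordinates: the gate vectors $\theta_{01},\dots,\theta_{0(K-1)}$, the regression vectors $\theta_j=\mathrm{vec}[W_j]$, and the covariances $\mathrm{vec}[\Sigma_j]$. Covariances vary in the space of symmetric matrices. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

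The data $(x_t,y_t)$, $t=1,\dots,N$, are i.i.d. from the model with parameter $\Theta^*$. As in Yang and Ma (2011), the input has a fixed distribution on a bounded set $\mathcal D$, with a positive definite covariance matrix. Thus

$$
a=\lambda_{\min}(E[\tilde x\tilde x^T])\in(0,1],\qquad b=\sup_{x\in\mathcal D}\|\tilde x\|\in[1,\infty).
$$

Expectations are taken under $\Theta^*$, and limits in $N$ hold almost surely.

Let $l(\Theta)=\sum_t\ln p(y_t|x_t,\Theta)$, and let $H(\Theta)$ be its Hessian. The algorithm analyzed by Yang and Ma makes one gate update per M-step. In the form due to Jordan and Xu (1995), it reads

$$
\Theta^{(k+1)}=\Theta^{(k)}+P(\Theta^{(k)})\nabla l(\Theta^{(k)}), \tag{2.2}
$$

where $P=\mathrm{diag}[P_g,P_1,\dots,P_K,P_{\Sigma_1},\dots,P_{\Sigma_K}]$ and

$$
P_j=\Big(\sum_t h_j(x_t,y_t)\tilde x_t\tilde x_t^T\Big)^{-1}\otimes\Sigma_j,\qquad
P_{\Sigma_j}=\frac{2\,\Sigma_j\otimes\Sigma_j}{\sum_t h_j(x_t,y_t)}. \tag{2.3}
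$$

To specify $P_g$, put

$$
V(x)=[\delta_{ij}g_i-g_ig_j]_{i,j<K},\qquad H_g=-\sum_tV(x_t)\otimes\tilde x_t\tilde x_t^T,
$$

and let $R_g$ be the matrix that retains only the $K-1$ diagonal blocks of $-H_g$. The IRLS approach takes $P_g=\gamma_gR_g^{-1}$ with $\gamma_g>0$. The Newton-Raphson approach takes $P_g=-\alpha H_g^{-1}$ with $0<\alpha\le1$, and it is called the Newton approach when $\alpha=1$.

Following Yang and Ma, we study runs that converge to a local maximum $\hat\Theta_N$ of $l$, where $\hat\Theta_N\to\Theta^*$. Define

$$
r=\limsup_{N\to\infty}\,\limsup_{k\to\infty}\|\Theta^{(k)}-\hat\Theta_N\|^{1/k},\qquad
L=\lim_{N\to\infty}P(\Theta^*)H(\Theta^*).
$$

Yang and Ma measure the rate by the limit of the ratios of successive errors. Whenever that limit exists, it equals the inner limit above, so our bounds apply to it.

For every fixed invertible matrix $T$, the usual linearization gives

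$$
r\le\|I+T^{-1}LT\|. \tag{2.4}
$$

Indeed, since $\nabla l(\hat\Theta_N)=0$, the iteration has Jacobian $J_N=I+P(\hat\Theta_N)H(\hat\Theta_N)$ at $\hat\Theta_N$. The vectors $d_k=T^{-1}(\Theta^{(k)}-\hat\Theta_N)$ satisfy $d_{k+1}=T^{-1}J_NTd_k+o(\|d_k\|)$, so the inner limit is at most $\|T^{-1}J_NT\|$.

It remains to see that $J_N\to I+L$. Sample means converge uniformly over a compact parameter set when the summand is continuous in the parameter and has an integrable envelope (Jennrich, 1969). Near $\Theta^*$, this applies to $H/N$ and $(NP)^{-1}$, with a multiple of $1+\|y\|^4$ as the envelope. The limits are continuous, and the second is invertible at $\Theta^*$ by equation 3.4 below. This proves equation 2.4.

## 3 Definitions and Lemmas

From now on, all functions are evaluated at $\Theta^*$, and we omit the stars on its components. The average overlap is

$$
e=e(\Theta^*)=\max_{i,j}e_{ij},\qquad e_{ij}=E\,|h_i(\delta_{ij}-h_j)|.
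$$

It satisfies $0<e\le1/4$. We abbreviate

$$
\rho=e\ln^2(1/e),
$$

so that $\rho=o(e^{1-\varepsilon})$ as $e\to0$, for every $\varepsilon>0$.

Let $\lambda$ be the largest eigenvalue among $\Sigma_1,\dots,\Sigma_K$. Let $D_{\min}(x)$ and $D_{\max}(x)$ be the smallest and largest of the distances $\|f_i(x)-f_j(x)\|$, $i\ne j$. Yang and Ma let $e\to0$ subject to three conditions, with fixed positive constants $\omega,\beta,\nu$:

- Condition 1: $g_j(x)\ge\omega$ for all $j$ and all $x\in\mathcal D$.
- Condition 2: Every eigenvalue of every $\Sigma_j$ lies in $[\beta\lambda,\lambda]$.
- Condition 3: $D_{\min}(x)\ge\nu D_{\max}(x)$ for all $x\in\mathcal D$.

We will use condition 2 only to return to the original coordinates, and condition 3 not at all.

Let $z$ be the label of the expert that generated $(x,y)$. Then $y=f_z(x)+\Sigma_z^{1/2}\xi$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $(x,z)$. Draw a second label $z'$ from $(h_1,\dots,h_K)$, independently of $z$ given $(x,y)$. The two labels are conditionally i.i.d., so

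$$
\Pr(z\ne z')=\sum_jE[h_j(1-h_j)]\le Ke. \tag{3.1}
$$

This probability is familiar as the asymptotic error of the nearest neighbor rule (Cover & Hart, 1967).

**Definition 1.** *Let $T=\mathrm{diag}[T_0,T_1,T_2]$ act on the three groups of coordinates by*

$$
T_0=I,\qquad T_1=\mathrm{diag}_j[I_{n+1}\otimes\Sigma_j^{1/2}],\qquad T_2=\mathrm{diag}_j[\Sigma_j^{1/2}\otimes\Sigma_j^{1/2}].
$$

*The standardized score of label $j$ is $S_j=T\,\nabla_\Theta\ln(g_jp_j)$. The complete information and the missing information are*

$$
C=E[S_zS_z^T],\qquad M=\tfrac12E[(S_z-S_{z'})(S_z-S_{z'})^T].
$$

One differentiation gives the components of $S_z$ along $\theta_{0i}$, $\theta_j$, and $\Sigma_j$:

$$
(\delta_{iz}-g_i)\,\tilde x,\qquad \delta_{jz}\,\tilde x\otimes\xi,\qquad \tfrac12\delta_{jz}\,\mathrm{vec}[\xi\xi^T-I_m]. \tag{3.2}
$$

The means and covariances of the experts do not appear here. This is why the proof needs no information about their relative positions.

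**Definition 2.** *Let $G=E[V(x)\otimes\tilde x\tilde x^T]$ and $\widetilde P_g=\lim_N(R_g/N)^{-1}$. Set $\Gamma=\mathrm{diag}[\Gamma_g,I,I]$, where $\Gamma_g=\gamma_g\widetilde P_gG$ for IRLS and $\Gamma_g=\alpha I$ for Newton-Raphson.*

The first lemma is the missing information principle for the iteration in equation 2.2.

**Lemma 1.** *Under condition 1, the limits $L$ and $Q=\lim_NNT^{-1}P(\Theta^*)T^{-1}$ exist, and*

$$
T^{-1}LT=-\Gamma+QM,\qquad \|Q\|\le\frac{\bar\gamma}{\omega^2a},
$$

*where $\bar\gamma$ is the larger of 1 and the learning rate.*

**Proof.** The standardized score of an observation is

$$
\bar S=T\nabla\ln p=\sum_jh_jS_j=E[S_z|x,y].
$$

Conditional independence gives $E[S_zS_{z'}^T]=E[\bar S\bar S^T]$, and hence $M=C-E[\bar S\bar S^T]$. Differentiating $\int p\,dy=1$ twice, which the gaussian tails permit, gives Fisher's identity $E[\nabla^2\ln p]=-E[\nabla\ln p\,(\nabla\ln p)^T]$. By the law of large numbers,

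$$
\lim_N\,THT/N=-E[\bar S\bar S^T]=M-C. \tag{3.3}
$$

We next read $C$ from equation 3.2. Given $(x,z)$, the gate components are constant and the other components are centered. Components belonging to different experts have product zero. The regression components are odd in $\xi$, while the covariance components are even. So $C$ is block diagonal. Since $\mathrm{Var}(\xi^TB\xi)=2\|\mathrm{vec}[B]\|^2$ for symmetric $B$, we get

$$
C=\mathrm{diag}\big[G,\ (A_j\otimes I_m)_j,\ (\tfrac12\pi_jI)_j\big],\qquad A_j=E[g_j\tilde x\tilde x^T],\quad \pi_j=E[g_j].
$$

For $u\in\mathbb R^{K-1}$ and $u_K=0$, keeping only the terms with $j=K$ gives

$$
u^TVu=\sum_{i<j\le K}g_ig_j(u_i-u_j)^2\ge\omega^2\|u\|^2.
$$

Thus $G\succeq\omega^2aI$, and the same holds for its block diagonal part $\widetilde P_g^{-1}$. Also $A_j\succeq\omega aI$, and $\pi_j/2\ge\omega/2\ge\omega^2$ because $\omega\le1/2$. Altogether,

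$$
C\succeq\omega^2aI,\qquad \widetilde P_g^{-1}\succeq\omega^2aI. \tag{3.4}
$$

Finally, $E[h_j|x]=g_j$, so the law of large numbers applied to equation 2.3 yields

$$
Q=\mathrm{diag}\big[Q_g,\ (A_j^{-1}\otimes I_m)_j,\ (2\pi_j^{-1}I)_j\big], \tag{3.5}
$$

with $Q_g=\gamma_g\widetilde P_g$ for IRLS and $Q_g=\alpha G^{-1}$ for Newton-Raphson. In both cases $QC=\Gamma$, and equation 3.4 gives the bound on $\|Q\|$. By equation 3.3, $T^{-1}LT=Q(M-C)=-\Gamma+QM$. ∎

The second lemma is the only place where the overlap enters.

**Lemma 2.** *For every $\Theta^*$, we have $\|M\|\le2b^2(16K+c_m)\rho$, where $c_m$ depends only on $m$.*

**Proof.** The difference $S_z-S_{z'}$ vanishes when $z=z'$, and the labels are exchangeable given $(x,y)$. Therefore

$$
\|M\|\le\tfrac12E\|S_z-S_{z'}\|^2
\le E\big[(\|S_z\|^2+\|S_{z'}\|^2)\mathbf 1_{z\ne z'}\big]
=2E\big[\|S_z\|^2\mathbf 1_{z\ne z'}\big].
$$

Put $Y=m+1+\|\xi\|^2$. By equation 3.2,

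$$
\|S_z\|^2\le2b^2+b^2\|\xi\|^2+\tfrac14(\|\xi\|^4+m)\le b^2Y^2.
$$

Since $\|\xi\|^2$ is chi-squared with $m$ degrees of freedom, $c_m=E[Y^2\exp(Y/4)]$ is finite. For any $\tau>0$, separating the cases $Y\le\tau$ and $Y>\tau$ shows that

$$
Y^2\mathbf 1_{z\ne z'}\le\tau^2\mathbf 1_{z\ne z'}+Y^2\exp\big((Y-\tau)/4\big).
$$

Take $\tau=4\ln(1/e)$. By equation 3.1, the right side has expectation at most $16K\rho+c_me$. As $e\le1/4$, we have $e\le\rho$, and the bound follows. ∎

## 4 Main Theorems

In our notation, theorems 1 and 2 of Yang and Ma (2011) assert that under conditions 1 to 3, as $e\to0$,

$$
r\le\|I-\Gamma_g\|+o(e^{0.5-\varepsilon}), \tag{4.1}
$$

$$
L=-\Gamma+o(e^{0.5-\varepsilon}), \tag{4.2}
$$

for every $\varepsilon>0$. We first prove stronger forms of equation 4.1, together with the expansions in standardized coordinates. The constant

$$
c=\frac{2\bar\gamma b^2(16K+c_m)}{\omega^2a}
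$$

does not depend on $\Theta^*$.

**Theorem 1.** *In the setting of section 2, suppose that condition 1 holds. Then the IRLS approach satisfies*

$$
\big\|T^{-1}LT+\mathrm{diag}[\gamma_g\widetilde P_gG,I,I]\big\|\le c\rho,\qquad
r\le\|I-\gamma_g\widetilde P_gG\|+c\rho.
$$

**Proof.** Lemmas 1 and 2 give $\|T^{-1}LT+\Gamma\|=\|QM\|\le c\rho$. By equation 2.4,

$$
r\le\|I-\Gamma\|+c\rho=\|I-\Gamma_g\|+c\rho.\qquad∎
$$

**Theorem 2.** *Under the hypotheses of theorem 1, the Newton-Raphson approach satisfies*

$$
\big\|T^{-1}LT+\mathrm{diag}[\alpha I,I,I]\big\|\le c\rho,\qquad r\le|1-\alpha|+c\rho.
$$

**Proof.** The preceding proof applies with $\Gamma_g=\alpha I$. ∎

Setting $\alpha=1$ gives the asymptotic superlinearity of the Newton approach.

**Corollary 1.** *Under condition 1, the Newton approach has $r\le c\,e\ln^2(1/e)$. In particular, $r=o(e^{1-\varepsilon})$ as $e\to0$, for every $\varepsilon>0$.*

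**Remark 1.** These results contain equation 4.1 in full, with no restriction on the means or covariances of the experts. In particular, the regression surfaces may cross inside $\mathcal D$.

To obtain equation 4.2, we undo the standardization. Number the gate, regression, and covariance groups $0,1,2$, and let $\kappa=\max(\lambda,1/\lambda)$.

**Corollary 2.** *Under conditions 1 and 2, for either approach, the $(s,t)$ block of $L+\Gamma$ satisfies*

$$
\|(L+\Gamma)_{st}\|\le c\,\beta^{-1}\lambda^{(s-t)/2}\rho,\qquad s,t\in\{0,1,2\}. \tag{4.3}
$$

*Hence equation 4.2 always holds for the three diagonal blocks. It holds for the whole matrix provided that*

$$
\kappa=O(e^{-0.5-\varepsilon})\quad\text{for every }\varepsilon>0. \tag{4.4}
$$

**Proof.** Since $T$ commutes with $\Gamma$, lemma 1 gives $L+\Gamma=T(QM)T^{-1}$. The eigenvalues of $T_s$ lie in $[(\beta\lambda)^{s/2},\lambda^{s/2}]$, and $\beta\le1$. This proves equation 4.3. Every block is therefore $O(\kappa\rho)$. Applying equation 4.4 with $\varepsilon/2$ gives $\kappa\rho=o(e^{0.5-\varepsilon})$. ∎

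**Remark 2.** Equation 4.4 allows any noise scale with $e^{1/2}\le\lambda\le e^{-1/2}$. It is also automatic if the means do not merge and $\lambda/D_{\min}$ stays bounded, uniformly on $\mathcal D$. (The proof of lemma 1 in Yang and Ma, 2011, treats this ratio as tending to zero.)

To verify this, suppose that $D_{\min}(x)\ge d\max(1,\lambda)$ on $\mathcal D$ for a constant $d>0$, so that $D_{\min}^2/\lambda\ge d^2\kappa$. For $i\ne j$, we have $h_ih_jp\le\min(g_ip_i,g_jp_j)$. Split the integral over $y$ along the hyperplane that bisects the two means. The gaussian tail bound then gives $e_{ij}\le\exp(-d^2\kappa/8)$. Since $e_{ii}=\sum_{j\ne i}e_{ij}$, it follows that $\kappa\le8d^{-2}\ln(K/e)$.

## 5 An Example with Two Experts

The following family is not needed for the proofs above. It shows that neither equation 4.4 nor the order $\rho$ in the matrix expansions can be improved.

Take $K=2$ and $m=n=1$, with $x$ uniform on $[-1,1]$, and let

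$$
g_1=g_2=\tfrac12,\qquad f_1=-f_2=\mu\sqrt\lambda,\qquad \Sigma_1=\Sigma_2=\lambda,
$$

where $\mu\ge2$ and $\lambda>0$ are arbitrary. Conditions 1 to 3 hold with $\omega=1/2$ and $\beta=\nu=1$. We set $\gamma_g=\alpha=1$, so the two approaches coincide and $\Gamma=I$.

Let $u=y/\sqrt\lambda$, and let $\phi$ be the standard normal density. The product of $h_1h_2$ and the density of $u$ is the even function

$$
w(u)=\frac{\exp(-\mu^2/2)\,\phi(u)}{4\cosh(\mu u)}.
$$

Thus $e=\int w\,du$ depends on $\mu$ but not on $\lambda$. Using $\cosh\ge1$ for an upper bound and the interval $|u|\le1/\mu$ for a lower bound, we find

$$
\frac{\phi(1)}{2\mu\cosh1}\exp(-\mu^2/2)\le e\le\tfrac14\exp(-\mu^2/2).
$$

Hence $e\to0$ and $\mu^2\sim2\ln(1/e)$ as $\mu\to\infty$.

In this model, $M=E[h_1h_2(S_1-S_2)(S_1-S_2)^T]$. Let $i$ index the gate intercept and $v$ the variance $\Sigma_1$. The corresponding components of $S_1-S_2$ are $1$ and $\frac12((u-\mu)^2-1)$. By equation 3.5, $Q$ is diagonal with $Q_{ii}=Q_{vv}=4$. Since $w$ is even,

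$$
(QM)_{iv}=(QM)_{vi}=2\int\big((u-\mu)^2-1\big)w\,du\ge2(\mu^2-1)e. \tag{5.1}
$$

In $L+I=T(QM)T^{-1}$, these two entries are multiplied by $1/\lambda$ and $\lambda$, respectively. Therefore

$$
\|L+I\|\ge2(\mu^2-1)\,\kappa e.
$$

For the choice $\lambda=e$, the right side tends to infinity. So conditions 1 to 3 alone do not imply equation 4.2, even though $\lambda/D_{\min}\to0$ for this choice. More generally, equation 4.2 forces $\kappa e=o(e^{0.5-\varepsilon})$ for every $\varepsilon>0$. In this family, equation 4.4 is thus necessary as well as sufficient.

Finally, $I+L$ is similar to the symmetric matrix $Q^{1/2}MQ^{1/2}$. By the Cauchy-Schwarz inequality and equation 5.1, its largest eigenvalue is at least

$$
4M_{vv}=\int\big((u-\mu)^2-1\big)^2w\,du\ge(\mu^2-1)^2e=(4+o(1))\,\rho.
$$

The remainder in the expansions of theorems 1 and 2 therefore cannot be reduced to $o(\rho)$ by any choice of coordinates.

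## 6 Conclusion

The overlap bounds for the IRLS and Newton-Raphson versions of EM follow from the missing information principle and one truncation estimate. Information is lost only when two posterior labels disagree, and the standardized score at the true label has a tail bound that does not involve the experts' parameters. This yields the rate bounds of Yang and Ma (2011) under condition 1 alone, with remainder $O(e\ln^2(1/e))$. It also determines the range of noise scales over which their matrix expansions are guaranteed to hold in the original coordinates.

## References

Bing, X., Kong, D., & Li, B. (2025). *Convergence and optimality of the EM algorithm under multi-component gaussian mixture models*. arXiv:2509.08237.

Candocia, A., Varma, A., & Davenport, M. (2026). *Provably learning mixtures of linear experts*. arXiv:2611.05184.

Chen, K., Xu, L., & Chi, H. (1999). Improved learning algorithms for mixture of experts in multiclass classification. *Neural Networks, 12*, 1229–1252.

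Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, B, 39*, 1–38.

Fruytier, Q., Mokhtari, A., & Sanghavi, S. (2024). *Learning mixtures of experts with EM: A mirror descent perspective*. arXiv:2411.06056.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J., & Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation, 3*, 79–87.

Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics, 40*, 633–643.

Jordan, M. I., & Jacobs, R. A. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation, 6*, 181–214.

Jordan, M. I., & Xu, L. (1995). Convergence results for the EM approach to mixtures of experts architectures. *Neural Networks, 8*, 1409–1431.

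Kunstner, F., Kumar, R., & Schmidt, M. (2021). Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*. arXiv:2011.01170.

Lange, K. (1995). A gradient algorithm locally equivalent to the EM algorithm. *Journal of the Royal Statistical Society, B, 57*, 425–437.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, B, 44*, 226–233.

Ma, J., Xu, L., & Jordan, M. I. (2000). Asymptotic convergence rate of the EM algorithm for gaussian mixtures. *Neural Computation, 12*, 2881–2907.

Orchard, T., & Woodbury, M. A. (1972). A missing information principle: Theory and applications. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 1, pp. 697–715). Berkeley: University of California Press.

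Redner, R. A., & Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Review, 26*, 195–239.

Salakhutdinov, R., Roweis, S., & Ghahramani, Z. (2003). On the convergence of bound optimization algorithms. In *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*. arXiv:1212.2490.

Yang, Y., & Ma, J. (2011). Asymptotic convergence properties of the EM algorithm for mixture of experts. *Neural Computation, 23*, 2140–2168.
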